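# When Does Network Lasso Overfit Benignly?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study network Lasso for semi-supervised regression when the penalty is too weak to suppress the label noise. This includes the limit in which the noisy labels are interpolated with minimum total variation. We give a necessary and sufficient condition for consistency, for randomly placed labels on any graph whose maximum degree is within a constant factor of its edge connectivity. With $m$ labels, the Cheeger constants of order proportional to $m$ must dominate the sampling rate, and the signal must be close to one of total variation $o(m)$. The condition involves neither the spectral gap nor the penalty parameter, and the noise need not have a mean. In particular, interpolation is inconsistent on every family of bounded-degree trees, but can be consistent already on the planar grid. The analysis rests on maximum flows between randomly signed labelled nodes.

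## 1 INTRODUCTION

Network Lasso (nLasso) learns the labels of data points from a few noisy observations by penalizing total variation (TV) over an empirical graph (Hallac et al., 2015). Jung and Vesselinova (2019) bound its error using the spectral gaps of the clusters and flows from the training set to the cluster boundaries. Their argument, like that of Hütter and Rigollet (2016) for fully observed signals, requires the penalty to dominate the noise. The bound of Jung et al. (2018) for absolute loss has no such requirement, but it is proportional to the sum of the noise magnitudes.

We ask what happens when the penalty does not dominate the noise. In the extreme case, nLasso reproduces every noisy label and fills in the other nodes with the least possible TV. A wrong label may then capture its whole neighbourhood, as it does on a path. It may also be confined to a narrow spike, leaving the other predictions accurate. Which graphs produce which behaviour?

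**Contribution.** We answer this question with a necessary and sufficient condition for consistency (Theorem 1) and a finite-sample bound (Theorem 2). The closest results on interpolating noisy labels concern the linear, Laplacian-based interpolant. Belkin et al. (2018) treat the complete graph, and Du et al. (2017) treat kernel graphs in which almost all nodes are labelled. Spikes at low label rates are known for that interpolant as a cause of failure (Nadler et al., 2009; Calder et al., 2023). For minimum-cut classifiers, Blum et al. (2004) and Hanneke (2006) bound the error through the size of the learned cut. This size is proportional to the number of labels once noise is interpolated. We know of no earlier characterization for nLasso or TV interpolation.

Our proofs borrow several ideas. The link between level sets of TV minimizers and minimum cuts is classical (Chambolle, 2005; see Chatterjee and Ghoshal, 2026, for pointwise formulas on general graphs). Using disjoint paths to limit how a small cut can split a random sample goes back to Kleinberg (2000). We obtain such paths from the multiflow theorem of Lovász (1976) and Cherkassky (1977).

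**Outline.** Section 2 sets up the model and Section 3 defines the estimator. Section 4 introduces the relevant flows, states the results, and proves them.

**Notation.** A node set $A$ has complement $\overline A$ and indicator $\mathbf 1_A$, and $f(A):=\sum_{i\in A}f_i$. Vectors indexed by a subset of the nodes are extended by zero. We write $s_+:=\max\{s,0\}$ and $\ell(s):=\min\{1,|s|\}$, and $a\ll b$ means $a/b\to0$.

## 2 PROBLEM FORMULATION

The empirical graph $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ is undirected and connected, with $N\ge2$ nodes. As in Jung and Vesselinova (2019), edge $e$ has capacity $c_e:=\sqrt{W_e}$.

### 2.1 Cuts and Cheeger Constants

Let $c(A,B)$ be the total capacity between disjoint sets $A$ and $B$, and let $c(A):=c(A,\overline A)$. Unless stated otherwise, we assume
$$c(A)\ge1\quad(\emptyset\ne A\subsetneq\mathcal V),\qquad c(\{i\})\le\Delta\quad(i\in\mathcal V).\tag{1}$$
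This covers all connected unweighted graphs of maximum degree at most $\Delta$. After rescaling, it also covers dense or weighted graphs whose degrees are at most $\Delta$ times the edge connectivity.

For $1\le j\le N$, the $j$-way Cheeger constant (cf. Lee et al., 2014) is
$$\phi_j:=\min_{P_1,\dots,P_j}\ \max_{k}\ \frac{c(P_k)}{|P_k|},$$
where the sets $P_k\subseteq\mathcal V$ are non-empty and disjoint. We have $0=\phi_1<\phi_2\le\dots\le\phi_N\le\Delta$.

### 2.2 Noisy Labels

Each node enters the training set $\mathcal M$ independently with probability $p$. We put $M:=|\mathcal M|$ and $m:=pN$, and assume $m\ge1$. The observations are
$$y_i=\bar x_i+\varepsilon_i\qquad(i\in\mathcal M).$$
The noise terms are i.i.d. and independent of $\mathcal M$. Their density $\nu$ is even, bounded, continuous and positive, so both Gaussian and Cauchy noise are allowed. Set $\beta:=\min_{[0,2]}\nu$.

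The risk of an estimate $\hat{\mathbf x}$ is
$$R:=\frac1N\sum_{v\in\mathcal V}\mathrm E\,\ell(\hat x_v-\bar x_v).$$
Thus $R\to0$ means that the error at a uniformly chosen node tends to zero in probability.

### 2.3 Clustering Hypothesis

The TV and the boundary capacity of a graph signal are
$$\|\mathbf x\|_{\rm TV}:=\sum_{e=\{u,v\}}c_e|x_u-x_v|,\qquad w(\mathbf x):=\sum_{e=\{u,v\}:\,x_u\ne x_v}c_e .$$
If $\mathbf x$ is constant on the clusters of a partition, then $w(\mathbf x)$ is at most the capacity of the edges between clusters. To include approximately clustered signals, we define
$$\mathcal K:=\min_{\mathbf x}\Big\{\frac{\|\mathbf x-\bar{\mathbf x}\|_1}{N}+\frac{\|\mathbf x\|_{\rm TV}}{m}\Big\}.\tag{2}$$

## 3 THE NETWORK LASSO

For $\tau>0$, let $\Lambda(s):=s^2/(2\tau)$. For $\tau=0$, let $\Lambda(0):=0$ and $\Lambda(s):=\infty$ for $s\neq0$. The nLasso estimate is
$$\hat{\mathbf x}\in\operatorname*{arg\,min}_{\mathbf x}\ \sum_{i\in\mathcal M}\Lambda(y_i-x_i)+\|\mathbf x\|_{\rm TV}.\tag{3}$$
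The case $\tau=0$ is minimum TV interpolation. Ties are broken by an arbitrary measurable function of the training data, and $\hat{\mathbf x}:=\mathbf 0$ if $\mathcal M$ is empty.

The parameter of Jung and Vesselinova (2019) is $\lambda=2\tau/M$. Their noise condition requires $\tau\Delta$ to dominate every centred noise term, which forces $\tau\to\infty$ as $M$ grows. Our interest is in bounded $\tau$.

We record two consequences of optimality. Perturbing a single coordinate gives
$$|y_i-\hat x_i|\le\tau\Delta\qquad(i\in\mathcal M).\tag{4}$$
Next, let $Q$ contain no labelled node. Suppose that the values of $\hat{\mathbf x}$ on $Q$ are all strictly above, or all strictly below, its values on a set $Q'$. Shifting the values on $Q$ slightly towards those on $Q'$ cannot decrease the TV. Hence
$$c(Q,Q')\le c\big(Q,\overline{Q\cup Q'}\big).\tag{5}$$

## 4 STATISTICAL PROPERTIES OF WEAKLY REGULARIZED NETWORK LASSO

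### 4.1 Flows between Labelled Nodes

For $i\in Z\subseteq\mathcal V$, define the isolating capacity
$$\kappa_i(Z):=\min\{c(S):S\cap Z=\{i\}\}.$$
It is non-decreasing in $Z$. Under (1), it is at most $\Delta$, and it is at least $1$ when $|Z|\ge2$. We write $\kappa_i:=\kappa_i(\mathcal M)$ and let $I_i$ be a set attaining it. Thus $\mathbf 1_{I_i}$ is a cheapest unit spike at $i$ that leaves the other labelled nodes unchanged.

We use the following form of the **Lovász–Cherkassky theorem**. For every $Z\subseteq\mathcal V$, there is a system of non-negatively weighted paths, each joining two distinct nodes of $Z$, that loads every edge $e$ by at most $c_e$ and in which the paths ending at $u$ have total weight $\kappa_u(Z)$ for every $u\in Z$. Let $h_{uv}$ be the weight of the paths joining $u$ and $v$, with $h_{uu}=0$. Then
$$\sum_{v\in Z}h_{uv}=\kappa_u(Z),\qquad\sum_{\{u,v\}\subseteq Z}h_{uv}|x_u-x_v|\le\|\mathbf x\|_{\rm TV}\quad\text{for all }\mathbf x.\tag{6}$$

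It follows that a random training set can send most of its isolating capacity into the graph while no node receives much flow.

**Lemma 1.** *Assume only the degree bound in (1). For every $T>0$, there are numbers $a_{iv}\ge0$ $(i\in\mathcal M,\ v\in\mathcal V)$, depending only on $\mathcal M$, such that*
$$\sum_{i,v}a_{iv}|x_i-x_v|\le\|\mathbf x\|_{\rm TV}\ \text{ for all }\mathbf x,\qquad\sum_va_{iv}\le\kappa_i,\qquad\sum_ia_{iv}\le\Delta Tp,\tag{7}$$
*and $r:=\sum_i\kappa_i-\sum_{i,v}a_{iv}$ satisfies $\mathrm E\,r\le\Delta m/T$. Moreover, every random signal $\boldsymbol\omega\in[0,1]^{\mathcal V}$, however it depends on $\mathcal M$, satisfies*
$$\mathrm E\sum_{i\in\mathcal M}\kappa_i\omega_i\le\mathrm E\|\boldsymbol\omega\|_{\rm TV}+2\Delta m\sqrt{\mathrm E\|\boldsymbol\omega\|_1/N}.\tag{8}$$

*Proof.* If $T<1$, take $a=0$. If $Tp>1$, take $a_{ii}=\kappa_i$ and all other entries zero.

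Otherwise, generate $\mathcal M$ by sampling a set $Z$ at rate $Tp$ and keeping each of its nodes with probability $1/T$. With $h$ from (6), set
$$a'_{iv}:=h_{iv}\,\kappa_i/\kappa_i(Z)\qquad(i\in\mathcal M,\ v\in Z\setminus\mathcal M),$$
set all other entries to zero, and let $a:=\mathrm E[a'\mid\mathcal M]$. The first two inequalities in (7) hold for $a'$, and hence for $a$. The third holds because $\sum_ia'_{iv}\le\Delta\mathbf 1\{v\in Z\setminus\mathcal M\}$, and this event has conditional probability at most $Tp$.

Also, $\kappa_i-\sum_va'_{iv}\le\sum_{k\in\mathcal M}h_{ik}$. Given $Z$, the sum of the right-hand side over $i\in\mathcal M$ has mean at most $\Delta|Z|/T^2$. Since $\mathrm E|Z|=Tm$, we obtain $\mathrm E\,r\le\Delta m/T$.

Finally, (7) gives $\sum_i\kappa_i\omega_i\le r+\|\boldsymbol\omega\|_{\rm TV}+\Delta Tp\|\boldsymbol\omega\|_1$. Taking expectations and optimizing over $T$ yields (8). ∎

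For $\mathbf f\in\mathbb R^{\mathcal V}$, let
$$F(\mathbf f):=\max_{S\subseteq\mathcal V}\{f(S)-c(S)\}\ge0 .$$
View the positive entries of $\mathbf f$ as supplies and the negative entries as demands. By the max-flow min-cut theorem, $F(\mathbf f)$ is the supply that a maximum flow leaves undelivered.

**Definition 1.** The *flow deficit* of a training set is
$$D(\mathcal M):=\mathrm E_{\sigma}F\big((\sigma_i\kappa_i)_{i\in\mathcal M}\big),$$
where the $\sigma_i$ are independent uniform signs.

A small deficit says that, after a random split of the labelled nodes into sources and sinks, almost all of their isolating capacity can be used simultaneously. We will see that the deficit controls how far the noise leaks out of the spikes.

### 4.2 Consistency of nLasso

Our main result is the following characterization.

**Theorem 1.** *Fix $\Delta$, $\tau_0$ and $\nu$. Consider any sequence of problems $(\mathcal G,p,\bar{\mathbf x},\tau)$ satisfying (1), $\|\bar{\mathbf x}\|_\infty\le1$ and $0\le\tau\le\tau_0$. Then $R\to0$ if and only if*

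**(A)** *$\phi_{\lceil\alpha m\rceil}/p\to\infty$ for every fixed $\alpha\in(0,1)$, and*

**(B)** *$\mathcal K\to0$.*

*For Gaussian noise, the mean squared error $\mathrm E\|\hat{\mathbf x}-\bar{\mathbf x}\|_2^2/N$ is always bounded, and it tends to zero if and only if (A) and (B) hold.*

Neither condition involves $\tau$. If nLasso is consistent for one bounded sequence of penalties, it is therefore consistent for all of them, including exact interpolation. As the proof shows, (A) rules out a single obstruction: order $m$ disjoint sets, each with order $1/p$ nodes and bounded cut capacity.

Sufficiency follows from a finite-sample bound.

**Theorem 2.** *Assume (1). For every signal $\bar{\mathbf x}$, every $\tau\ge0$ and every $2\le j\le N$,*
$$R\le C(1+\tau)\Big[\sqrt{\frac jm}+\Big(\frac p{\phi_j}\Big)^{1/4}+\min\Big\{\frac{w(\bar{\mathbf x})}m,\sqrt{\mathcal K}\Big\}\Big],\tag{9}$$
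*where $C$ depends only on $\Delta$ and $\beta$.*

We illustrate Theorem 1 on unweighted graphs of bounded degree. Note that (A) always forces $1\ll m\ll N$, because $\phi_1=0$ and $\phi_j\le\Delta$.

**Trees.** Let $s=\lceil1/p\rceil$. Repeatedly removing a minimal rooted subtree with at least $s$ nodes splits a tree into pieces with between $s$ and $\Delta s$ nodes, plus at most one smaller piece. The pieces themselves form a tree, so more than half of them have at most three outgoing edges. Hence $\phi_{\lceil m/(8\Delta)\rceil}\le3p$. Consistency fails for every signal and every sampling rate.

**Grids and expanders.** Suppose that $c(S)\ge\psi(s)$ whenever $s\le|S|\le N/2$, for a fixed function $\psi$ with $\psi(s)\to\infty$. The smallest of $\lceil\alpha m\rceil\ge2$ disjoint sets has at most $\min\{N/2,1/(\alpha p)\}$ nodes. Hence $\phi_{\lceil\alpha m\rceil}/p\ge\min\{1/(ps),\alpha\psi(s)\}$ for every $s$, and (A) is equivalent to $1\ll m\ll N$. This applies to expanders and to cubic grids of fixed dimension $d\ge2$ (Bollobás and Leader, 1991).

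Let $\bar{\mathbf x}$ be the indicator of an axis-parallel half of such a grid. Any signal at $\ell_1$ distance $o(N)$ from it varies by at least $1/2$ along most grid lines that cross the boundary. So nLasso with bounded $\tau$ is consistent exactly when
$$N^{1-1/d}\ll m\ll N.$$
The planar grid and the complete binary tree both have spectral gap of order $1/N$. The order of the gap therefore cannot decide consistency.

**More labels can hurt.** Replace each node of a 3-regular expander on $s$ nodes by a block that is itself a 3-regular expander on $s$ nodes, so that $N=s^2$. Rounding a set to a union of blocks by majority shows $\phi_2\gtrsim1/s$. The blocks give $\phi_s\le3/s$, and expansion within blocks gives $\phi_{2s}\gtrsim1$. For a constant signal, interpolation is thus consistent for $1\ll m\ll\sqrt N$, inconsistent for $m\asymp\sqrt N$, and consistent again for $\sqrt N\ll m\ll N$.

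### 4.3 Proof of Theorem 2

The proof has two parts. Lemma 2 below bounds the leave-one-out error by the flow deficit, and Lemma 3 bounds the deficit using $\phi_j$. We first combine them.

Let $\hat{\mathbf x}^{-i}$ be the estimate computed from $\mathcal M\setminus\{i\}$ with the same $\tau$, and put $\xi_i:=\hat x^{-i}_i-\bar x_i$. This variable is independent of the event $i\in\mathcal M$, and it equals the error at $i$ when $i\notin\mathcal M$. Therefore
$$R\le p+\frac1m\,\mathrm E\sum_{i\in\mathcal M}\ell(\xi_i).$$

Let $\mathbf x^\circ$ be a signal, depending only on $\mathcal M$, with $|x_i^\circ-\bar x_i|\le\gamma$ on $\mathcal M$. If $M\ge2$, then $\min\{\kappa_i,1/\tau\}\ge1/(1+\tau)$. The case $M=1$ contributes at most $1/m$. Lemmas 2 and 3 give
$$R\le p+\frac1m+2\gamma+\frac{8(1+\tau)}\beta\Big(\Delta\eta+\frac{\mathrm E\,w(\mathbf x^\circ)}m\Big),\qquad\eta:=\sqrt{\frac jm}+\Big(\frac{\Delta p}{\phi_j}\Big)^{1/4}.\tag{10}$$
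Both $p$ and $1/m$ are at most $\eta$. Taking $\mathbf x^\circ=\bar{\mathbf x}$ and $\gamma=0$ proves (9) with the term $w(\bar{\mathbf x})/m$. This also settles the case $\mathcal K=0$, in which $\bar{\mathbf x}$ is constant.

For $\mathcal K>0$, let $\mathbf x'$ attain (2) and put $\gamma:=\sqrt{\mathcal K}$. Round $\mathbf x'$ down to a uniformly shifted lattice of spacing $\gamma/2$. For some shift, the result has boundary capacity at most $2\|\mathbf x'\|_{\rm TV}/\gamma$. Obtain $\mathbf x^\circ$ from it by resetting the value to $\bar x_i$ at each labelled node with $|x'_i-\bar x_i|>\gamma/2$. Each reset adds at most $\Delta$ to the boundary capacity, so
$$\mathrm E\,w(\mathbf x^\circ)\le\frac2\gamma\big(\|\mathbf x'\|_{\rm TV}+\Delta p\|\mathbf x'-\bar{\mathbf x}\|_1\big)\le2\Delta m\sqrt{\mathcal K}.$$
Inserting this into (10) completes the proof. ∎

The next lemma needs neither (1) nor random sampling.

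**Lemma 2.** *Consider any connected weighted graph, a fixed training set with $M\ge2$, and $\tau\ge0$. If $|x_i^\circ-\bar x_i|\le\gamma$ on $\mathcal M$, then, with $1/0:=\infty$,*
$$\sum_{i\in\mathcal M}\min\{\kappa_i,1/\tau\}\ \mathrm E\,\ell\big((|\xi_i|-2\gamma)_+\big)\le\frac{2D(\mathcal M)+8w(\mathbf x^\circ)}\beta .$$

*Proof.* Put $\zeta_i:=\hat x_i^{-i}-x_i^\circ-\gamma$, so that $\zeta_i\ge\xi_i-2\gamma$. Call an edge a boundary edge if $\mathbf x^\circ$ differs at its ends. Let $b_v$ be the capacity of the boundary edges at $v$, so that $b(\mathcal V)=2w(\mathbf x^\circ)$.

Fix a noise realization with distinct non-zero values. If $\tau>0$, let $s:=\tau$. If $\tau=0$, let $s>0$ be so small that $s\sum_ec_e<|\varepsilon_i-\varepsilon_k|$ for all $i\ne k$. For $t\ge0$, define $f_i^t:=(\varepsilon_i-t)/s$ on $\mathcal M$ and
$$G(t):=F(\mathbf f^t+2\mathbf b)-\sum_{i\in\mathcal M}(f_i^t-\kappa_i)_+ .$$
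Testing $F$ with the union of the sets $I_i$ for which $f_i^t>\kappa_i$ shows that $G(t)\ge0$.

Let $S_t$ attain $F(\mathbf f^t+2\mathbf b)$. It contains every $i\in\mathcal M$ with $f_i^t>\kappa_i$, since adding $I_i$ would otherwise increase its value. The function $G$ is continuous and piecewise linear, and for all but finitely many $t$,
$$-G'(t)=\frac1s\,\big|\{i\in S_t\cap\mathcal M:f_i^t\le\kappa_i\}\big|.\tag{11}$$

We claim that
$$\zeta_i>t\ \text{ and }\ 0<f_i^t<\kappa_i\quad\Longrightarrow\quad i\in S_t.\tag{12}$$
Assume the left-hand side. Let $\mathbf z:=\hat{\mathbf x}^{-i}-\mathbf x^\circ-\gamma\mathbf 1$, $U:=\{v:z_v>t\}$ and $Q:=U\setminus S_t$. We first show
$$c(U)-c(U\setminus Q)\le f^t(Q\setminus\{i\})+2b(Q).\tag{13}$$

Lower $\hat{\mathbf x}^{-i}$ on $Q$ at unit rate. The difference across every non-boundary edge from $Q$ to $\overline U$ shrinks. So the right derivative of the TV is at most
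$$c(Q,U\setminus Q)-c(Q,\overline U)+2b(Q)=c(U\setminus Q)-c(U)+2b(Q).$$
Every labelled $k\in Q\setminus\{i\}$ satisfies $y_k-\hat x_k^{-i}\le\varepsilon_k-z_k<\varepsilon_k-t$. For $\tau>0$, the derivative of the data term is therefore at most $f^t(Q\setminus\{i\})$, and optimality gives (13).

For $\tau=0$, the same perturbation proves (13) if $Q\setminus\{i\}$ has no labelled node. Otherwise, every labelled $k\in Q\setminus\{i\}$ has $\varepsilon_k>t>\varepsilon_i-s\kappa_i$. The choice of $s$ then forces $f_k^t>\sum_ec_e$, and (13) is immediate.

If $i\notin S_t$, then $i\in Q$. Submodularity of $c$, inequality (13) and $f_i^t>0$ give
$$c(S_t\cup U)-c(S_t)\le c(U)-c(U\setminus Q)<f^t(Q)+2b(Q).$$
This contradicts the optimality of $S_t$ and proves (12).

Let $g_i:=\operatorname{sgn}(\varepsilon_i)\min\{\kappa_i,|\varepsilon_i|/s\}$. Since $f_i^0\le g_i+(f_i^0-\kappa_i)_+$, we have $G(0)\le F(\mathbf g)+4w(\mathbf x^\circ)$. Integrating (11) and using (12) yields
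$$\sum_{i\in\mathcal M}\frac1s\int_0^\infty\mathbf 1\{t<\zeta_i,\ t<\varepsilon_i<t+s\kappa_i\}\,dt\le F(\mathbf g)+4w(\mathbf x^\circ).\tag{14}$$

Suppose that $\tau>0$. The map $\mathbf a\mapsto\mathrm E_\sigma F((\sigma_ia_i)_i)$ is convex and even in each coordinate, and so it is non-decreasing in each $|a_i|$. This is the usual contraction principle. As the noise is symmetric, it gives $\mathrm EF(\mathbf g)\le D(\mathcal M)$. Moreover, $\zeta_i$ is independent of $\varepsilon_i$, and $\mathrm P\{t<\varepsilon_i<t+\tau\kappa_i\}\ge\beta\min\{1,\tau\kappa_i\}$ for $0\le t\le1$. Taking expectations in (14), we obtain
$$\beta\sum_i\min\{\kappa_i,1/\tau\}\,\mathrm E\,\ell\big((\zeta_i)_+\big)\le D(\mathcal M)+4w(\mathbf x^\circ).\tag{15}$$

For $\tau=0$, let $s\to0$ in (14) to get
$$\sum_i\kappa_i\mathbf 1\{0<\varepsilon_i<\zeta_i\}\le F\big((\kappa_i\operatorname{sgn}\varepsilon_i)_i\big)+4w(\mathbf x^\circ).$$
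Taking expectations again gives (15). Adding the same bound for the negated data proves the lemma. ∎

**Lemma 3.** *Assume only the degree bound in (1). With $\eta$ as in (10), $\mathrm E\,D(\mathcal M)\le4\Delta m\eta$.*

*Proof.* Fix $\mathcal M$ and take $a_{iv}$ and $r$ from Lemma 1 with $T=1/\eta$. Let $S=S(\sigma)$ attain $F((\sigma_i\kappa_i)_i)$, and write $\chi_v:=\mathbf 1\{v\in S\}$. Since $F\ge0$, we have $c(S)\le\Delta M$. By (7),
$$\sum_i\sigma_i\kappa_i\chi_i\le r+\sum_{i,v}a_{iv}\sigma_i\chi_v+c(S).$$
Writing $q_i(v):=\mathrm E_\sigma[\sigma_i\chi_v]$, we conclude that
$$D(\mathcal M)\le r+\sum_{i,v}a_{iv}q_i(v)\le r+\eta\Delta M+\int_\eta^\infty\sum_v\sum_{i\in J_t(v)}a_{iv}\,dt,\tag{16}$$
where $J_t(v):=\{i\in\mathcal M:q_i(v)>t\}$. Bessel's inequality gives $\sum_iq_i(v)^2\le\operatorname{Var}\chi_v\le1/4$, so $|J_t(v)|\le1/(4t^2)$.

Partition $\mathcal V$ into classes according to the value of $J_t(v)$, and call this partition $\mathcal P_t$. Fewer than $j$ classes $Q$ have $c(Q)<\phi_j|Q|$. Each of them contributes at most $\Delta/(4t^2)$ to the integrand in (16). Every other class contributes at most $\Delta Tp|Q|\le\Delta Tp\,c(Q)/\phi_j$.

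For $t>\eta$, an edge $\{u,v\}$ joins different classes only if $t$ lies between $q_i(u)$ and $q_i(v)$ for some $i\in J_\eta(u)\cup J_\eta(v)$. There are at most $1/(2\eta^2)$ such indices, and each satisfies $|q_i(u)-q_i(v)|\le\mathrm P_\sigma\{\chi_u\ne\chi_v\}$. Hence
$$\int_\eta^\infty\sum_{Q\in\mathcal P_t}c(Q)\,dt\le\frac{\mathrm E_\sigma c(S)}{\eta^2}\le\frac{\Delta M}{\eta^2}.$$
Inserting these bounds into (16) and averaging over $\mathcal M$ gives
$$\mathrm E\,D(\mathcal M)\le\Delta m\Big(2\eta+\frac j{4\eta m}+\frac{\Delta p}{\phi_j\eta^3}\Big)\le4\Delta m\eta.\qquad∎$$

### 4.4 Proof of Theorem 1

**Sufficiency.** Fix $\alpha$ and let $j=\lceil\alpha m\rceil$. By (A), eventually $2\le j\le2\alpha m$. Theorem 2 and (B) give $\limsup R\le C(1+\tau_0)\sqrt{2\alpha}$. Now let $\alpha\to0$.

**Necessity of (A).** Assume $R\to0$. By (4), $R\ge p\,\mathrm P\{|\varepsilon|\ge1+\tau_0\Delta\}$, so $p\to0$.

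Suppose that (A) fails. Along a subsequence, $\phi_j\le Lp$ for $j=\lceil\alpha m\rceil$, with $\alpha$ and $L\ge1$ fixed. Choose $j$ disjoint non-empty sets with $c(P)\le Lp|P|$. At least $j/2$ of them have $|P|\le2N/j$, and we keep only these. Each has $c(P)\ge1$ or equals $\mathcal V$, so
$$1/L\le p|P|\le2/\alpha,\qquad c(P)\le k:=\lceil2L/\alpha\rceil .$$

Call such a set *bad* if it contains exactly $k+1$ labelled nodes, all with $\varepsilon_i>3+\tau_0\Delta$. Since $p\to0$ and $p|P|$ stays in a compact subset of $(0,\infty)$, each set is eventually bad with probability at least some constant $\pi_0>0$.

For a bad set $P$, let $S_P:=\{v\in P:\hat x_v>2\}$. By (4), $S_P$ contains all labelled nodes of $P$. Applying (5) with $Q=P\setminus S_P$ and $Q'=S_P$ gives
$$c(S_P)=c(S_P,Q)+c(S_P,\overline P)\le c(P)\le k .$$

Let $S$ be the union of the sets $S_P$. If there is a bad set, then all $\kappa_i\ge1$. Hence $\sum_{i\in S\cap\mathcal M}\kappa_i-c(S)$ is at least the number of bad sets. The error exceeds $1$ on $S$, so $\mathrm E|S|\le NR$. Now (8), with $\boldsymbol\omega=\mathbf 1_S$, yields
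$$\pi_0\alpha m/2\le2\Delta m\sqrt R,$$
which contradicts $R\to0$.

**Necessity of (B).** Again assume $R\to0$, so that $p\to0$. We remove the spikes from $\hat{\mathbf x}$ and compare what remains with a slightly shrunken copy of itself.

Let $B:=1+2\tau_0\Delta$, and let $\mathbf u$ be $\hat{\mathbf x}$ clipped to $[-B,B]$. Then $\mathrm E\|\mathbf u-\bar{\mathbf x}\|_1=o(N)$. Define
$$X:=\|\mathbf u\|_{\rm TV}-\sum_{i\in\mathcal M}\kappa_i|u_i-\bar x_i|.$$
We first show that every deterministic $\mathbf x\in[-1,1]^{\mathcal V}$ satisfies
$$\mathrm EX\le\|\mathbf x\|_{\rm TV}+\Delta\|\nu\|_\infty\,p\,\|\mathbf x-\bar{\mathbf x}\|_2^2.\tag{17}$$

Put $\mathbf d:=\hat{\mathbf x}-\mathbf u$ and $y_i':=y_i-d_i$. Both $\mathbf u$ and $\mathbf d$ are non-decreasing functions of $\hat{\mathbf x}$, so $\|\hat{\mathbf x}\|_{\rm TV}=\|\mathbf u\|_{\rm TV}+\|\mathbf d\|_{\rm TV}$. Consider the Huber function
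$$H_i(a):=\min_s\{\Lambda(a-s)+\kappa_i|s|\}.$$
It is even, convex, $\kappa_i$-Lipschitz, and affine on $[\tau\kappa_i,\infty)$.

Compare $\hat{\mathbf x}$ in (3) with $\mathbf d+\mathbf x+\sum_is_i\mathbf 1_{I_i}$, and optimize over the $s_i$. This gives
$$\sum_i\Lambda(y_i'-u_i)+\|\mathbf u\|_{\rm TV}\le\|\mathbf x\|_{\rm TV}+\sum_iH_i(y_i'-x_i).$$
Since $H_i(y_i'-\bar x_i)\le\Lambda(y_i'-u_i)+\kappa_i|u_i-\bar x_i|$, we obtain
$$X\le\|\mathbf x\|_{\rm TV}+\sum_i\big[H_i(y_i'-x_i)-H_i(y_i'-\bar x_i)\big].$$

We may replace $y_i'$ by $y_i$ in each bracket. Indeed, if $d_i>0$, then (4) gives $y_i>y_i'\ge1+\tau\Delta$, so all arguments lie in the same affine piece of $H_i$. The case $d_i<0$ is symmetric.

The derivative $H_i'$ is odd and non-decreasing, with total increase $2\kappa_i$. Thus $s\mapsto\mathrm E_\varepsilon H_i'(\varepsilon+s)$ vanishes at zero and is $2\kappa_i\|\nu\|_\infty$-Lipschitz. It follows that $\mathrm E_\varepsilon[H_i(\varepsilon+s)-H_i(\varepsilon)]\le\kappa_i\|\nu\|_\infty s^2$, which proves (17).

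Next, fix an integer $n\ge4$ and take independent copies $(\mathcal M^k,\mathbf u^k)$, $k=1,\dots,n$. Let $\mathbf u^{(1)}\le\dots\le\mathbf u^{(n)}$ be the node-wise order statistics. Sorting is an $\ell_1$ contraction, so
$$\sum_{k=1}^n\|\mathbf u^{(k)}\|_{\rm TV}\le\sum_{k=1}^n\|\mathbf u^k\|_{\rm TV}.\tag{18}$$

The two extreme order statistics pay for all the spikes. To see this, let $\boldsymbol\omega:=\mathbf u^{(n)}-\mathbf u^{(1)}$, which satisfies $\mathrm E\|\boldsymbol\omega\|_1=o(N)$. For $k'\ne k$,
$$|u_i^k-\bar x_i|\le\omega_i+|u_i^{k'}-\bar x_i|.$$
By independence, the last term has expected sum $o(m)$ over $i\in\mathcal M^k$.

The union $\mathcal M^*$ of the training sets is a sample of rate at most $np$, and $\kappa_i(\mathcal M^k)\le\kappa_i(\mathcal M^*)$. The pairwise overlaps have expected total size at most $n^2pm=o(m)$. Applying (8) to $\mathcal M^*$ and $\boldsymbol\omega/(2B)$, we get
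$$\begin{aligned}n\,\mathrm E\sum_{i\in\mathcal M}\kappa_i|u_i-\bar x_i|&\le\mathrm E\sum_{i\in\mathcal M^*}\kappa_i(\mathcal M^*)\,\omega_i+o(m)\\&\le\mathrm E\|\mathbf u^{(1)}\|_{\rm TV}+\mathrm E\|\mathbf u^{(n)}\|_{\rm TV}+o(m).\end{aligned}$$
Together with (18), this gives $\sum_{k=2}^{n-1}\mathrm E\|\mathbf u^{(k)}\|_{\rm TV}\le n\,\mathrm EX+o(m)$.

Let $\mathbf x^*$ be the deterministic signal $\frac1{n-2}\sum_{k=2}^{n-1}\mathrm E\,\mathbf u^{(k)}$, clipped to $[-1,1]$. By convexity,
$$\|\mathbf x^*-\bar{\mathbf x}\|_1=o(N),\qquad(1-2/n)\|\mathbf x^*\|_{\rm TV}\le\mathrm EX+o(m).$$
On the other hand, (17) with $\mathbf x=(1-4/n)\mathbf x^*$ gives
$$\mathrm EX\le(1-4/n)\|\mathbf x^*\|_{\rm TV}+16\Delta\|\nu\|_\infty m/n^2+o(m).$$
Hence $\|\mathbf x^*\|_{\rm TV}\le8\Delta\|\nu\|_\infty m/n+o(m)$, and $\limsup\mathcal K\le8\Delta\|\nu\|_\infty/n$. Since $n$ is arbitrary, (B) follows.

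**Mean squared error.** Here we assume neither (A) nor (B). For $t\ge0$, let
$$S:=\{v:\hat x_v>t\},\qquad A:=\{i\in\mathcal M:\varepsilon_i>t-1-\tau_0\Delta\},$$
and let $\pi:=\mathrm P\{\varepsilon>t-1-\tau_0\Delta\}$. By (4), $S\cap\mathcal M\subseteq A$. Applying (5) with $Q=S\setminus\mathcal M$ and $Q'=\overline S$ gives $c(S)\le c(S\cap\mathcal M)\le\Delta|A|$.

Sample an independent set $Y$ at rate $p\sqrt\pi$, and take $h$ from (6) for $Z=\mathcal M\cup Y$. If $|Z|\ge2$, each node of $S\cap Y$ sends at least one unit of flow. This flow either leaves $S$ or ends in $Y\cup A$. Thus
$$|S\cap Y|\le\Delta|A|+\sum_{u\in Y}\sum_{v\in Y\cup A}h_{uv}.$$
The inequality also holds if $|Z|\le1$, because then $S=\emptyset$ or $Y\subseteq\mathcal M$.

Given $Z$, each of its nodes lies in $Y$ with probability at most $\sqrt\pi$ and in $A$ with probability at most $\pi$, independently across nodes. Since $\mathrm E|Z|\le2m$,
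$$p\sqrt\pi\,\mathrm E|S|\le\Delta m\pi+2\Delta m\sqrt\pi(\sqrt\pi+\pi)\le5\Delta m\pi .$$
Hence $\mathrm E|S|/N\le5\Delta\sqrt\pi$, and the lower tail is symmetric.

For Gaussian noise, the error at a uniformly chosen node therefore has uniformly sub-Gaussian tails. Its second moment is bounded. By uniform integrability, this moment tends to zero exactly when $R$ does. ∎

## 5 CONCLUSION

Under assumption (1), we have determined when nLasso with a bounded or vanishing penalty is consistent. The graph must not contain order $m$ disjoint regions that a bounded number of labels can capture, and the signal must be approximable with TV of order $o(m)$. The flow deficit links this geometry to the prediction error, and Lemma 2 provides that link on every connected weighted graph and for every fixed training set with at least two nodes. We do not claim that the exponents in (9) are optimal. Sharp rates, and a characterization for graphs with very uneven degrees, remain open.
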